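# False change points created by a true break: full-sample standardisation of moving sums in large factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moving sum (MOSUM) procedure of Barigozzi, Cho and Trapani scans the second moments of principal components. It standardises them by a long-run covariance matrix estimated from the whole sample, or by its diagonal. We determine what the procedure returns when that sample contains breaks. With the full matrix, bandwidth $\gamma$ and the nominal critical value, one factor emerging at time $\tau T$ is followed by $(T/\gamma)^{\tau+o(1)}$ false change points, and the exponent does not depend on the law of the factors. For both standardisations, we obtain exact asymptotics for the number of false estimators and the sharp inflation of the threshold that removes them. We also show that a true break can be misdated by order $m^2/\gamma$, where $m$ is the lag truncation, and derive the limit law of this error. Finally, a locally standardised version controls the family-wise error in the presence of breaks, even when factors are absent from some regimes.

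*Keywords:* factor model, MOSUM, long-run covariance, false discoveries

*MSC subject classification:* 62M10, 62H25, 60G70

## 1 Introduction

Large panels of time series are routinely summarised by a few common factors, whose loadings seldom stay constant over a long sample. A change in the loadings can be rewritten as a change in the covariance of an enlarged vector of pseudo factors. This representation underlies the tests of Han and Inoue (2015) and Bai et al. (2024), and the multiple break estimators of Baltagi et al. (2021) and Duan et al. (2025).

Barigozzi, Cho and Trapani (2024), henceforth BCT, scan the outer products of the estimated pseudo factors with moving sums. Their null distribution is derived for a statistic standardised by a full-sample HAC matrix $\widehat{\mathbf V}$. Their consistency theorem concerns a fixed positive definite matrix, with the critical value multiplied by a diverging factor. The procedure they recommend uses $\widehat{\mathbf V}$, or its diagonal, on data with breaks, and neither theorem covers it. Their simulations suggest that this matters. In their Table 3, the full-matrix version overestimates the number of breaks in at most 0.5% of samples at $T=400$, but in 18–22% at $T=1000$. We therefore ask: *what do the true breaks do to the procedure through $\widehat{\mathbf V}$, and how many false ones do they create?*

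Two related effects are known. A break inflates a long-run variance estimated under the null, which costs power (Vogelsang, 1999; for factor models, Han and Inoue, 2015). A variance that changes along with the mean can cause false detections (Pein et al., 2017). For a scalar series with a diverging lag truncation, the first effect swamps the second, and rescaling does not move a maximiser. With several factors, the inflation is confined to the span of the jumps. The inverse of $\widehat{\mathbf V}$ then suppresses the signal and retains the other directions, whose variance is wrong in some regime.

In this paper, we work out the consequences.

1. We prove a law of large numbers and a Poisson limit, with explicit constants, for the number of false estimators in each regime (Theorem 2). An emerging factor gives the exponent in the abstract. The theorem also gives the null law of the diagonal version, whose size tends to one unless the long-run covariance is diagonal (Corollary 3).
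2. We find the sharp inflation of the threshold (Theorem 4). For a regime with a factor of its own that occupies a fraction $\pi$ of the sample, it is $\pi^{-1/2}$. The default tuning of BCT is therefore inconsistent for regimes only logarithmically shorter than the sample.
3. The dating error is $O_P(1+m^2/\gamma)$, and it has a mixed Brownian limit when $m^2/\gamma\to\infty$ (Theorem 5).
4. Local standardisation, with locally estimated degrees of freedom, restores family-wise error control without inflating the threshold (Theorem 7).

Local variance estimation for moving sums is not our idea; see Eichinger and Kirch (2018) and Kirch and Reckrühm (2024), and Koo et al. (2023) for subsample HAC matrices at a given break date. What Theorem 7 adds is the treatment of singular covariances of varying rank, which arise whenever a factor emerges or disappears. Recent work extends pseudo factor segmentation to matrix and tensor data (Cen and Cho, 2026; Zhang et al., 2026) and calibrates Euclidean moving sums under the null (Wu, 2026). We know of no earlier result on items 1–3.

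Section 2 sets out the model and the procedures, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

**Notations.** We write $|X|_\nu=(\mathsf E|X|^\nu)^{1/\nu}$, $\mathbf a^{\otimes2}=\mathbf a\mathbf a^\top$ and $C_{NT}=\sqrt{\min(N,T)}$. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, $\Lambda_{\max}$ is the largest eigenvalue, $\mathbf A^+$ is the Moore–Penrose inverse, and $\mathsf{Vech}$ stacks the lower triangle. A quantity is $\tilde O(b_T)$ if it is $O_P(T^{\varsigma}b_T)$ for every $\varsigma>0$. It is $\tilde o(b_T)$ if it is $O_P(T^{-\varsigma}b_T)$ for some $\varsigma>0$. Throughout, $\mathcal W$ is a two-sided standard Wiener process and $Z_1,Z_2,\ldots$ are independent copies of
$$Z(s)=\{\mathcal W(s+1)-2\mathcal W(s)+\mathcal W(s-1)\}/\sqrt2 .$$

## 2 MOSUM procedures and their standardisation

### 2.1 Model

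We observe an $N$-dimensional series
$$\mathbf X_t=\boldsymbol\Lambda\mathbf g_t+\mathbf e_t,\qquad \mathbf g_t=\mathbf A_j\mathbf f_t\quad\text{for } k_j<t\le k_{j+1},\ 0\le j\le R,$$
where $k_j=\lfloor\tau_jT\rfloor$ and $0=\tau_0<\dots<\tau_{R+1}=1$. The factors $\mathbf f_t\in\mathbb R^r$ are stationary with covariance $\boldsymbol\Sigma_F$. The $r\times r$ matrices $\mathbf A_j$ are nonzero but may be singular. Put $\pi_j=\tau_{j+1}-\tau_j$ and $\boldsymbol\Sigma_j=\mathbf A_j\boldsymbol\Sigma_F\mathbf A_j^\top$. We work in the coordinates of the population principal components, so that $\sum_j\pi_j\boldsymbol\Sigma_j=\mathbf I$.

Let $d=r(r+1)/2$, and let $\boldsymbol\Omega$ be the long-run covariance of $\boldsymbol\phi_t=\mathsf{Vech}(\mathbf f_t\mathbf f_t^\top-\boldsymbol\Sigma_F)$. Define the $d\times d$ matrix $\mathcal A_j$ by $\mathcal A_j\mathsf{Vech}(\mathbf S)=\mathsf{Vech}(\mathbf A_j\mathbf S\mathbf A_j^\top)$ for symmetric $\mathbf S$. In regime $j$, the vector $\mathsf{Vech}(\mathbf g_t\mathbf g_t^\top-\mathbf I)$ has mean and long-run covariance
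$$\boldsymbol\mu_j=\mathsf{Vech}(\boldsymbol\Sigma_j-\mathbf I),\qquad \mathbf V_j=\mathcal A_j\boldsymbol\Omega\mathcal A_j^\top .$$
The jumps $\boldsymbol\delta_j=\boldsymbol\mu_j-\boldsymbol\mu_{j-1}$ are assumed nonzero. The within-regime and between-regime covariances are
$$\bar{\mathbf V}=\sum_{j=0}^R\pi_j\mathbf V_j,\qquad \mathbf B=\sum_{j=0}^R\pi_j\boldsymbol\mu_j^{\otimes2}.$$
Regime $j$ has a *private factor* if some $\mathbf u$ satisfies $\mathbf A_j^\top\mathbf u\neq\mathbf 0$ and $\mathbf A_l^\top\mathbf u=\mathbf 0$ for all $l\ne j$.

**Example 1.** Let the $\mathbf f_t$ be i.i.d. standard Gaussian in $\mathbb R^2$, with orthogonal loadings, and let the second factor emerge at $\tau T$. Then $\mathbf A_0=\mathrm{diag}(1,0)$ and $\mathbf A_1=\mathrm{diag}(1,(1-\tau)^{-1/2})$, so
$$\mathbf V_0=\mathrm{diag}(2,0,0),\quad \mathbf V_1=\mathrm{diag}\Big(2,\frac1{1-\tau},\frac2{(1-\tau)^2}\Big),\quad \mathbf B=\mathrm{diag}\Big(0,0,\frac{\tau}{1-\tau}\Big).$$
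The cross-product $g_{1,t}g_{2,t}$ has mean zero throughout, so the break does not inflate its HAC variance, which tends to 1. Its true variance after the break is $1/(1-\tau)$.

### 2.2 Methodology

Let $\mathbf X$, $\mathbf G$ and $\mathbf E$ have rows $\mathbf X_t^\top$, $\mathbf g_t^\top$ and $\mathbf e_t^\top$. Let $\widehat{\mathbf G}$, with rows $\widehat{\mathbf g}_t^\top$, be $\sqrt T$ times the $r$ leading eigenvectors of $\mathbf X\mathbf X^\top$. With $\widehat{\mathbf y}_t=\mathsf{Vech}(\widehat{\mathbf g}_t\widehat{\mathbf g}_t^\top-\mathbf I)$ and $\gamma\le k\le T-\gamma$, put
$$\mathbf M(k)=\frac1{\sqrt{2\gamma}}\Big(\sum_{t=k+1}^{k+\gamma}\widehat{\mathbf y}_t-\sum_{t=k-\gamma+1}^{k}\widehat{\mathbf y}_t\Big),\qquad 
\widehat{\mathbf V}=\frac1{T(m+1)}\sum_{s\in\mathbb Z}\Big(\sum_{t\in[s,s+m]\cap[1,T]}\widehat{\mathbf y}_t\Big)^{\otimes2}.\tag{1}$$
This is the Bartlett estimator of BCT, because two times at distance $\ell\le m$ share $m+1-\ell$ blocks.

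We treat their two versions together. The symbol $\mathbf A_\circ$ means $\mathbf A$ for *MOSUM-full* and the diagonal part of $\mathbf A$ for *MOSUM-diagonal*. The statistic is
$$\mathcal T(k)=\{\mathbf M(k)^\top\widehat{\mathbf W}\mathbf M(k)\}^{1/2},\qquad \widehat{\mathbf W}=\widehat{\mathbf V}_\circ^{-1}.$$
Fix $\eta\in(0,1]$. A point $k$ is an *estimator* if $\mathcal T(k)>D_T$ and $k$ is the smallest maximiser of $\mathcal T$ within distance $\eta\gamma$ of itself. Let $\widehat R$ be the number of estimators.

The windows centred in $\mathcal I_j=[k_j+\gamma,k_{j+1}-\gamma]$ contain no break. We call the estimators in $\mathcal I_j$ *false* and denote their number by $F_j$.

Write $x=T/\gamma$ and $x_j=\pi_jx$. A threshold is *nominal* if
$$D_T^2=2\log x+d\log\log x+c+o(1)$$
for some constant $c$. Every Gumbel critical value at a fixed level is nominal. BCT recommend multiplying it by $\log^{0.2}x$.

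We also study a third version, *MOSUM-local*.

- Compute the Bartlett estimator separately on $(k-\gamma,k]$ and $(k,k+\gamma]$, after subtracting the mean of $\widehat{\mathbf y}_t$ in each window. Let $\widehat{\mathbf V}_k$ be the average of the two.
- Put $\theta=\log^{-2}T$. Let $\widehat d_k$ be the number of eigenvalues of $\widehat{\mathbf V}_k$ above $\theta^2$, or 1 if there are none.
- For a level $\alpha\in(0,1)$, let $q_p$ be the $(1-\alpha)$-quantile of $\sup_{0\le s\le x}\sum_{i\le p}Z_i^2(s)$, and set
$$\mathcal E=\{k:\ \mathbf M(k)^\top(\widehat{\mathbf V}_k+\theta\mathbf I)^{-1}\mathbf M(k)>q_{\widehat d_k}\}.$$
- In each connected component of $\bigcup_{k\in\mathcal E}(k-\gamma,k+\gamma)$, report a maximiser of $\|\mathbf M(k)\|$.

## 3 Theoretical properties

### 3.1 Assumptions

The integers $r$ and $R$ and the law of $\{\mathbf f_t\}$ do not depend on $T$. The $\tau_j$ and $\mathbf A_j$ may do so, and we call the design *fixed* when they do not.

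**Assumption 1.**

(i) $\mathbf f_t=h(\varepsilon_t,\varepsilon_{t-1},\ldots)$, with i.i.d. $\varepsilon_t$, has mean zero and moments of all orders. For some $a>2$ and every $\nu$, we have $|\|\mathbf f_t-\mathbf f^*_{t,l}\||_\nu\le c_\nu l^{-a}$, where $\mathbf f_{t,l}^*$ uses independent copies of $\varepsilon_s$, $s\le t-l$.

(ii) $\boldsymbol\Sigma_F$ and $\boldsymbol\Omega$ are positive definite.

(iii) For some $\zeta\in(0,1/2)$, on a possibly enlarged space, there are standard $d$-dimensional Wiener processes $\mathcal B=\mathcal B_T$ with $\max_{k\le T}\|\sum_{t=1}^k\boldsymbol\phi_t-\boldsymbol\Omega^{1/2}\mathcal B(k)\|=O_P(T^\zeta)$.

**Assumption 2.** $\mathbf E$ is independent of $\{\mathbf f_t\}$, and $\mathsf E\exp\{\mathrm{tr}(\mathbf U^\top\mathbf E)\}\le\exp(c_0\|\mathbf U\|_F^2)$ for all deterministic $\mathbf U$.

**Assumption 3.** $\|N^{-1}\boldsymbol\Lambda^\top\boldsymbol\Lambda-\boldsymbol\Sigma_\Lambda\|=O(N^{-1/2})$, where $\boldsymbol\Sigma_\Lambda=\mathrm{diag}(\sigma_1,\ldots,\sigma_r)$ may depend on $T$ and $\sigma_1>\dots>\sigma_r>\sigma_{r+1}:=0$. The quantities $\sigma_1$, $(\sigma_i-\sigma_{i+1})^{-1}$ and $\pi_j^{-1}$ are at most $T^{o(1)}$.

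**Assumption 4.** $\min_jx_j\to\infty$ and, for some $\epsilon>0$,
$$N\ge T^{1/2+\epsilon},\qquad \gamma\ge T^{2\zeta+\epsilon},\qquad T^\epsilon\le m\le T^{-\epsilon}\min(\gamma,C_{NT}).$$

**Assumption 5.** $\bar{\mathbf V}_\circ$ is invertible with $\|\bar{\mathbf V}_\circ^{-1}\|\le T^{o(1)}$. Also, $D_T\to\infty$ and $D_T\le\log T$.

The moment conditions are stronger than those of BCT, so the failures below owe nothing to heavy tails. Assumption 1 (iii) holds for every $\zeta>0$ when the factors are i.i.d. (Einmahl, 1989); see Liu and Lin (2009) for dependent sequences. Assumption 2 covers centred Gaussian errors with serial and cross-sectional correlation and heteroscedasticity, provided the covariance of $\mathsf{Vec}(\mathbf E)$ has bounded norm.

Assumption 5 is not needed for MOSUM-local. In a fixed design, its first part holds if some regime contains all $r$ factors. It can fail when one factor replaces another; see Remark 2.

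### 3.2 The standardisation under breaks

Define
$$\mathbf W_T=\{\bar{\mathbf V}_\circ+(m+1)\mathbf B_\circ\}^{-1},\qquad \mathbf W=\mathbf J(\mathbf J^\top\bar{\mathbf V}_\circ\mathbf J)^{-1}\mathbf J^\top,\qquad \kappa_j=\boldsymbol\delta_j^\top\mathbf B_\circ^+\boldsymbol\delta_j .$$
Here the columns of $\mathbf J$ form a basis of $\ker\mathbf B_\circ$, and $\mathbf W=\mathbf O$ if this kernel is trivial.

**Proposition 1.** *Suppose that Assumptions 1–5 hold and the design is fixed.*

*(a) $\widehat{\mathbf W}=\mathbf W+\tilde o(1)$, and $\mathbf W\boldsymbol\delta_j=\mathbf 0$ for every $j$.*

*(b) We have $\kappa_j>0$ and, uniformly over $|k-k_j|\le2\gamma$,*
$$\sqrt{2m/\gamma}\;\mathcal T(k)=\sqrt{\kappa_j}\,(1-|k-k_j|/\gamma)_++o_P(1).$$
*With probability tending to one, there is exactly one estimator $\widehat k_j$ in each interval $(k_j-\gamma,k_j+\gamma)$, so that $\widehat R=R+\sum_jF_j$.*

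*(c) For MOSUM-full, $\kappa_j\le\pi_{j-1}^{-1}+\pi_j^{-1}$, with equality if $\boldsymbol\delta_1,\ldots,\boldsymbol\delta_R$ are linearly independent.*

Thus the limiting weight matrix annihilates every true jump, and the breaks are seen only through a term of order $1/m$. For linearly independent jumps, the heights of the MOSUM-full peaks depend on the regime lengths and not on the sizes of the breaks.

### 3.3 The number of false estimators

In a fixed design, let $\lambda_j=\lambda_{j,1}\ge\dots\ge\lambda_{j,d}\ge0$ be the eigenvalues of $\mathbf W\mathbf V_j$, and let $p_j$ be the multiplicity of the largest. Put
$$\mathcal N_j=\frac{3x_j}{\Gamma(p_j/2)}\prod_{i>p_j}\Big(1-\frac{\lambda_{j,i}}{\lambda_j}\Big)^{-1/2}\Big(\frac{D_T^2}{2\lambda_j}\Big)^{p_j/2}\exp\Big(-\frac{D_T^2}{2\lambda_j}\Big),\tag{2}$$
with $\mathcal N_j=0$ if $\lambda_j=0$.

**Theorem 2.** *Suppose that Assumptions 1–5 hold and the design is fixed.*

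*(a) If $\mathcal N_j\to\infty$, then $F_j/\mathcal N_j\to1$ in probability.*

*(b) Those $F_j$ for which $\mathcal N_j$ has a finite limit converge jointly to independent Poisson variables with means $\lim\mathcal N_j$.*

If $D_T^2/\log x\to\infty$, every $\mathcal N_j$ tends to zero. For fixed designs, this proves that the inflated threshold of BCT remains consistent when $\widehat{\mathbf V}$ is used. The nominal threshold behaves very differently.

**Corollary 3.** *In the setting of Theorem 2, let the threshold be nominal.*

*(a) (Emerging factors.) Let $R=1$ and $\tau_1=\tau$. Suppose $\mathbf A_1$ is invertible and $\mathbf A_0$ has rank $r_0<r$, and put $d_0=r_0(r_0+1)/2$. For MOSUM-full, there is a constant $C\in(0,\infty)$ such that*
$$F_1=(C+o_P(1))\Big(\frac T\gamma\Big)^{\tau}\Big(\log\frac T\gamma\Big)^{(\tau d-d_0-1)/2}.$$

*(b) (Zero–one law.) Let $R\ge1$ and use MOSUM-full. If $\mathbf V_0,\ldots,\mathbf V_R$ agree as quadratic forms on $\ker\mathbf B$, then $\mathsf P(\widehat R=R)\to1$. Otherwise $\widehat R\to\infty$ in probability.*

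*(c) In (b), let $R=1$ and let $\{\mathbf f_t\}$ be Gaussian with $\mathsf{Cov}(\mathbf f_0,\mathbf f_h)=\varrho_h\boldsymbol\Sigma_F$ for scalars $\varrho_h$. The first case occurs if and only if $r=1$, or $r=2$ and $\det\boldsymbol\Sigma_0=\det\boldsymbol\Sigma_1$.*

*(d) (No break.) Let $R=0$ and use MOSUM-diagonal. Unless $\mathbf V_0$ is diagonal, $\widehat R\to\infty$ in probability. For Gaussian factors, $\mathbf V_0$ is diagonal if and only if the coordinates of $\{\mathbf g_t\}$ are independent processes.*

The two versions fail in different situations. If every coordinate of $\boldsymbol\mu_j$ changes at some break, MOSUM-diagonal has $\mathbf W=\mathbf O$ and no false estimators. This supports the preference of BCT for the diagonal, for a reason other than numerical stability. Without breaks, however, its size tends to one for two independent Gaussian AR(1) factors with different coefficients and non-orthogonal loadings. The null simulations of BCT use a common coefficient, which makes $\mathbf V_0$ diagonal.

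**Remark 1.** For MOSUM-full with $R=0$, Theorem 2 gives the Gumbel law with the constant $\log(3/2)$ of Hušková and Slabý (2001). Theorem 1 in the arXiv version of BCT has $\log(1/2)$, because its proof omits the middle term of $Z(s)$. With that constant the limiting size is $1-(1-\alpha)^3$. Both critical values are nominal in our sense.

We next allow short regimes and determine how far the threshold must be raised. Let $\lambda_{j,T}=\Lambda_{\max}(\mathbf W_T\mathbf V_j)$.

**Theorem 4.** *Suppose that Assumptions 1–5 hold and that $D_T^2/(2\lambda_{j,T}\log x_j)\to\beta\in(0,\infty]$.*

*(a) If $\beta>1$, then $\mathsf P(F_j=0)\to1$. If $\beta<1$, then $F_j=x_j^{1-\beta+o_P(1)}$.*

*(b) For MOSUM-full, $\lambda_{j,T}\le1/\pi_j$. Equality holds if regime $j$ has a private factor and $\mathrm{rank}(\mathbf A_j)\ge2$.*

Suppose a nominal threshold is multiplied by $\omega_T$, and $\log x_j\sim\log x$. For MOSUM-full, regime $j$ is then protected if $\lim\pi_j\omega_T^2>1$, and the constant 1 cannot be lowered.

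For instance, take Example 1 with $N=T$, $\boldsymbol\Sigma_\Lambda=\mathrm{diag}(1,1-\tau)$ and $1-\tau=\frac12\log^{-0.4}x$. The two versions have the same $\mathbf W_T$. Use the recommended tuning $\gamma=\lfloor T^{4/5}\log^{1.1}T\rfloor$, $m=\lfloor T^{1/4}\rfloor$ and $\omega_T=\log^{0.2}x$. Then $\beta=1/2$, so **both versions return $T^{1/10+o_P(1)}$ false change points after a single true break**. This does not contradict BCT, who assume fixed break fractions.

**Remark 2.** If $\bar{\mathbf V}$ is singular, a lower bound survives for MOSUM-full. Let Assumptions 1–4 hold, with a fixed design and $\widehat{\mathbf V}$ invertible. Suppose regime $j$ has a private factor and rank at least two, and $\pi_jD_T^2/(2\log x)\to\beta\in(0,1)$. Then $\mathcal T$ exceeds $D_T$ in at least $x^{1-\beta+o_P(1)}$ disjoint subintervals of $\mathcal I_j$ of length $\eta\gamma$. The last third of the sample in design (M1) of BCT is a regime of this kind. The required inflation is at least $\sqrt3$, which $\log^{0.2}x$ reaches only at $x\approx6\times10^6$.

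### 3.4 Detection and location of the true breaks

**Theorem 5.** *Suppose that Assumptions 1–5 hold and the design is fixed.*

*(a) $\widehat k_j-k_j=O_P(1+m^2/\gamma)$. If $\mathbf W=\mathbf O$, then $\widehat k_j-k_j=O_P(1)$.*

*(b) If $m^2/\gamma\to\infty$, then*
$$\frac{\gamma}{m^2}(\widehat k_j-k_j)\overset{\mathcal D}{\to}\arg\max_{s\in\mathbb R}\big\{-\kappa_j|s|+(\sigma_-\mathbb I_{\{s<0\}}+\sigma_+\mathbb I_{\{s>0\}})\mathcal W(s)\big\},$$
*where $\mathbf n$ is centred Gaussian with covariance $\mathbf V_{j-1}+\mathbf V_j$, independent of $\mathcal W$, and*
$$\sigma_-^2=\mathbf n^\top\mathbf W(5\mathbf V_{j-1}+\mathbf V_j)\mathbf W\mathbf n,\qquad \sigma_+^2=\mathbf n^\top\mathbf W(\mathbf V_{j-1}+5\mathbf V_j)\mathbf W\mathbf n .$$
*The limit is almost surely nonzero if $\mathbf W(\mathbf V_{j-1}+\mathbf V_j)\neq\mathbf O$. This always holds for MOSUM-full when $R=1$ and $r\ge2$.*

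The default tuning has $m^2=o(\gamma)$, and so retains the bounded error that BCT prove for a fixed matrix. Their bandwidth conditions also admit the usual Bartlett choice $m\asymp T^{1/3}$ with $\gamma=T^{3/5}$. There the error of MOSUM-full diverges, however large the break.

A large break can also hide a smaller one in the same direction.

**Proposition 6.** *Suppose that Assumptions 1–5 hold with $\min_i\pi_i$ bounded away from zero, and that $\boldsymbol\delta_j=s_T\boldsymbol\delta_l$ for some $l\ne j$. If $\gamma s_T^2=o(mD_T^2)$, then with probability tending to one there is no estimator within distance $\gamma$ of $k_j$.*

### 3.5 Error control by local standardisation

**Theorem 7.** *Suppose that Assumptions 1–4 hold, and use MOSUM-local.*

*(a) $\limsup\mathsf P(\mathcal E\cap\bigcup_j\mathcal I_j\neq\emptyset)\le\alpha$. For every fixed design, the probability converges to $\alpha$.*

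*(b) We have $\mathsf P(k_j\in\mathcal E)\to1$ provided that*
$$\liminf\frac{\gamma\,\boldsymbol\delta_j^\top(\mathbf V_{j-1}+\mathbf V_j+2\theta\mathbf I)^{-1}\boldsymbol\delta_j}{2\log x}>1.\tag{3}$$

*(c) Suppose (3) holds for all $j$ and $\min_j\pi_j$ is bounded away from zero. For any $L_T\to\infty$, the reported points $\widehat k_1<\dots<\widehat k_{\widehat R}$ satisfy*
$$\liminf\mathsf P\Big(\widehat R=R;\ \max_j\|\boldsymbol\delta_j\|^2|\widehat k_j-k_j|\le L_T\Big)\ge1-\alpha .$$

By (a), all the intervals $(k-\gamma,k+\gamma)$, $k\in\mathcal E$, contain a break with asymptotic probability at least $1-\alpha$. No $\mathbf V_j$ needs to be invertible. Condition (3) involves only the two regimes adjacent to the break. In the setting of Proposition 6 with $\|\boldsymbol\delta_l\|\asymp1$, it holds once $\gamma s_T^2/\log x\to\infty$, a gain of a factor $m$ in the squared size of the break.

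## 4 Conclusions

Full-sample standardisation lets each break alter the procedure over the whole sample. We have quantified the resulting false estimators, dating errors and masking, and shown that local standardisation avoids them.

The results are asymptotic, and we have not studied their accuracy at moderate $T/\gamma$. For MOSUM-full with singular $\bar{\mathbf V}$, we prove only the lower bound of Remark 2. In that case $\widehat{\mathbf V}^{-1}$ also magnifies the error in the estimated factors, and an exact count would require a model for the idiosyncratic component.

## A Proofs

Constants $c$ may change from line to line. We often use that the maximum of polynomially many variables, whose moments of every order are uniformly bounded, is $\tilde O(1)$.

Since $\pi_j\boldsymbol\Sigma_j\preceq\mathbf I$, we have $\|\mathbf A_j\|^2\le c/\pi_j\le T^{o(1)}$. By Hölder's inequality, $\boldsymbol\phi_t$ inherits Assumption 1 (i). Its autocovariances are therefore $O(l^{-a})$, and Theorem 1 of Wu (2007) gives, for every interval $I$ and $\nu\ge2$,
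$$\Big|\Big\|\sum_{t\in I}\boldsymbol\phi_t\Big\|\Big|_\nu\le c_\nu|I|^{1/2}.\tag{A.1}$$
By Jensen's inequality, $\boldsymbol\phi_t^{(m)}=\mathsf E(\boldsymbol\phi_t\mid\varepsilon_t,\ldots,\varepsilon_{t-m+1})$ satisfies
$$|\|\boldsymbol\phi_t-\boldsymbol\phi_t^{(m)}\||_\nu\le c_\nu m^{-a}.\tag{A.2}$$
For $t$ in regime $j$, put $\boldsymbol\xi_t=\mathcal A_j\boldsymbol\phi_t$. No statistic depends on the signs of the columns of $\widehat{\mathbf G}$, so we may choose them freely.

### A.1 Preliminary lemmas

Assumptions 1–4 are in force throughout this subsection.

**Lemma A.1.** *There is a random matrix $\mathbf H=\mathbf I+\tilde O(C_{NT}^{-1})$ such that, in regime $j$,*
$$\widehat{\mathbf y}_t=\widetilde{\boldsymbol\mu}_j+\mathbf z_t,\qquad \widetilde{\boldsymbol\mu}_j=\mathsf{Vech}(\mathbf H^\top\boldsymbol\Sigma_j\mathbf H-\mathbf I),\qquad \mathbf z_t=\boldsymbol\xi_t+\boldsymbol\rho_t.$$
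*With maxima over all intervals $I\subset[1,T]$,*
$$\max_I|I|^{-1/2}\Big\|\sum_{t\in I}\boldsymbol\xi_t\Big\|=\tilde O(1),\qquad \max_I|I|^{-1/2}\Big\|\sum_{t\in I}\boldsymbol\rho_t\Big\|=\tilde o(1).$$

*Proof.* The first bound follows from (A.1). Let $\mathbf v_t=(\boldsymbol\Lambda^\top\boldsymbol\Lambda)^{-1}\boldsymbol\Lambda^\top\mathbf e_t$, and let $\widetilde{\mathbf G}$ have rows $(\mathbf g_t+\mathbf v_t)^\top$. Let $\mathbf E_\perp$ be $\mathbf E$ with its rows projected off the column space of $\boldsymbol\Lambda$. Then, exactly,
$$\mathbf X\mathbf X^\top=\widetilde{\mathbf G}\boldsymbol\Lambda^\top\boldsymbol\Lambda\widetilde{\mathbf G}^\top+\mathbf E_\perp\mathbf E_\perp^\top .$$
Assumption 2 gives $\max_t\|\mathbf v_t\|=\tilde O(N^{-1/2})$. A union bound over nets of the two unit spheres gives $\|\mathbf E\|^2=O_P(N+T)$. Also, $T^{-1}\widetilde{\mathbf G}^\top\widetilde{\mathbf G}=\mathbf I+\tilde O(C_{NT}^{-1})$ by (A.1). By Weyl's inequality, the diagonal matrix $\boldsymbol\Phi$ of the $r$ leading eigenvalues of $\mathbf X\mathbf X^\top/(NT)$ equals $\boldsymbol\Sigma_\Lambda+\tilde O(C_{NT}^{-1})$.

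The eigenvector equation reads $\widehat{\mathbf G}=\widetilde{\mathbf G}\mathbf H+\mathbf U$, with
$$\mathbf H=\frac{\boldsymbol\Lambda^\top\boldsymbol\Lambda}{N}\frac{\widetilde{\mathbf G}^\top\widehat{\mathbf G}}{T}\boldsymbol\Phi^{-1}=\tilde O(1),\qquad \mathbf U=\frac{\mathbf E_\perp\mathbf E_\perp^\top\widehat{\mathbf G}\boldsymbol\Phi^{-1}}{NT}.$$
Here $\|\mathbf U\|_F=\tilde O(\sqrt T\,C_{NT}^{-2})=\tilde o(1)$. Substituting this equation into $\widehat{\mathbf G}^\top\widehat{\mathbf G}=T\mathbf I$ and into the definition of $\mathbf H$ gives
$$\mathbf H^\top\mathbf H=\mathbf I+\tilde O(C_{NT}^{-1}),\qquad \mathbf H\boldsymbol\Sigma_\Lambda-\boldsymbol\Sigma_\Lambda\mathbf H=\tilde O(C_{NT}^{-1}).$$
Since the $\sigma_i$ are separated, $\mathbf H=\mathbf I+\tilde O(C_{NT}^{-1})$ after a choice of signs.

Let $\mathbf u_t^\top$ be the rows of $\mathbf U$. Then $\boldsymbol\rho_t$ is the $\mathsf{Vech}$ of the sum of three terms:

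- $\mathbf H^\top(\mathbf g_t\mathbf g_t^\top-\boldsymbol\Sigma_j)\mathbf H-(\mathbf g_t\mathbf g_t^\top-\boldsymbol\Sigma_j)$;
- $\mathbf H^\top(\mathbf g_t\mathbf v_t^\top+\mathbf v_t\mathbf g_t^\top+\mathbf v_t\mathbf v_t^\top)\mathbf H$;
- $\widehat{\mathbf g}_t\mathbf u_t^\top+\mathbf u_t\widehat{\mathbf g}_t^\top-\mathbf u_t\mathbf u_t^\top$.

Sum over $I$ and divide by $|I|^{1/2}$. The first term gives $\tilde O(C_{NT}^{-1})$ by (A.1). The second gives $\tilde O(N^{-1/2}+\sqrt T/N)$, by Assumption 2 applied conditionally on the factors. The third gives at most $2\max_t\|\widehat{\mathbf g}_t\|\|\mathbf U\|_F+\|\mathbf U\|_F^2$, where $\max_t\|\widehat{\mathbf g}_t\|=\tilde O(1)$. All three are $\tilde o(1)$. ∎

In particular, by linearity and Assumption 4,
$$\widetilde{\boldsymbol\delta}_j:=\widetilde{\boldsymbol\mu}_j-\widetilde{\boldsymbol\mu}_{j-1}=\boldsymbol\delta_j+\tilde o(\|\boldsymbol\delta_j\|/m).\tag{A.3}$$

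**Lemma A.2.** *(a) $\widehat{\mathbf V}=\bar{\mathbf V}+(m+1)\mathbf B+\tilde o(1)$.*

*(b) $\widehat{\mathbf V}_k=\mathbf V_j+\tilde o(1)$ uniformly over $k\in\mathcal I_j$, and $\widehat{\mathbf V}_{k_j}=(\mathbf V_{j-1}+\mathbf V_j)/2+\tilde o(1)$.*

*Proof.* We first show that, uniformly over intervals $I$ in regime $j$ with $|I|\ge\gamma$,
$$\frac1{|I|(m+1)}\sum_{s:[s,s+m]\subset I}\Big(\sum_{t=s}^{s+m}\mathbf z_t\Big)^{\otimes2}=\mathbf V_j+\tilde o(1).\tag{A.4}$$
By Lemma A.1, we may replace $\mathbf z_t$ by $\mathcal A_j\boldsymbol\phi_t$. The matrices $(m+1)^{-1}(\sum_{t=s}^{s+m}\boldsymbol\phi_t)^{\otimes2}$ have mean $\boldsymbol\Omega+O(1/m)$ and bounded moments. By (A.2), replacing $\boldsymbol\phi_t$ by $\boldsymbol\phi_t^{(m)}$ changes them by $O(m^{1/2-a})$ in every $L_\nu$. They are then independent within each residue class of $s$ modulo $2m$. Rosenthal's inequality in each class bounds their centred average by $O(\sqrt{m/|I|})$ in every $L_\nu$. This proves (A.4).

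For (b), subtracting the window mean removes $\widetilde{\boldsymbol\mu}_j$ and changes each block sum of $\mathbf z_t$ by $\tilde O(m/\sqrt\gamma)=\tilde o(\sqrt m)$. The incomplete blocks contribute $\tilde O(m/\gamma)$. Now apply (A.4).

For (a), only $O(m)$ nonempty blocks in (1) are incomplete or straddle a break, and they contribute $\tilde O(m^2/T)$. Regime $j$ contains $\pi_jT+O(m)$ complete blocks, with sums $(m+1)\widetilde{\boldsymbol\mu}_j+\sum_{t=s}^{s+m}\mathbf z_t$. On expanding the square, the mean terms contribute $(m+1)\pi_j\boldsymbol\mu_j^{\otimes2}+\tilde O(m/C_{NT})$. The noise terms contribute $\pi_j\mathbf V_j+\tilde o(1)$ by (A.4). The cross terms contribute $\tilde O(m/\sqrt T)$, because $\sum_{i=0}^m\sum_s\mathbf z_{s+i}=\tilde O(m\sqrt T)$. All these errors are $\tilde o(1)$. ∎

Under Assumption 5, part (a) and the resolvent identity give
$$\widehat{\mathbf W}=\mathbf W_T+\mathbf W_T\,\tilde o(1)\,\mathbf W_T.\tag{A.5}$$

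Let $\boldsymbol\Xi(k)$ be defined like $\mathbf M(k)$ with $\mathbf z_t$ in place of $\widehat{\mathbf y}_t$. Then
$$\mathbf M(k)=\sum_{j=1}^R\frac{(\gamma-|k-k_j|)_+}{\sqrt{2\gamma}}\widetilde{\boldsymbol\delta}_j+\boldsymbol\Xi(k).\tag{A.6}$$
Let $\mathbf Y$ be the continuous process with $\mathbf Y(0)=\mathbf 0$ and $d\mathbf Y=\mathcal A_j\boldsymbol\Omega^{1/2}d\mathcal B$ on $(k_j,k_{j+1}]$. Put $\boldsymbol\Xi^*(t)=\{\mathbf Y(t+\gamma)-2\mathbf Y(t)+\mathbf Y(t-\gamma)\}/\sqrt{2\gamma}$.

**Lemma A.3.** *Uniformly over $k$ and real $t$ with $|t-k|\le1$, we have $\boldsymbol\Xi(k)=\boldsymbol\Xi^*(t)+\tilde o(1)$.*

*Suppose further that $\widehat{\mathbf P}_k=\mathbf P+\tilde o(1)$ uniformly over $\mathcal I_j$, where $\mathbf P\succeq0$ is deterministic and $\|\mathbf P\|\le T^{o(1)}$. Then, uniformly over such $k,t\in\mathcal I_j$,*
$$\mathbf M(k)^\top\widehat{\mathbf P}_k\mathbf M(k)=\sum_{i=1}^d\ell_iZ_i^2(t/\gamma)+\tilde o(1),$$
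*where the $\ell_i$ are the eigenvalues of $\mathbf P\mathbf V_j$. The processes on the right are independent across regimes.*

*Proof.* By Lemma A.1, Assumption 1 (iii) and the modulus of continuity of $\mathcal B$, the first error is $\tilde o(1)+\tilde O(T^\zeta/\sqrt\gamma)=\tilde o(1)$. Moreover, $\sup_t\|\boldsymbol\Xi^*(t)\|=\tilde O(1)$. On $\mathcal I_j$ we have $\mathbf M=\boldsymbol\Xi$, and by Brownian scaling $\boldsymbol\Xi^*(t)=\mathcal A_j\boldsymbol\Omega^{1/2}(Z_1,\ldots,Z_d)^\top(t/\gamma)$. This uses only increments of $\mathcal B$ within regime $j$. It remains to diagonalise $\boldsymbol\Omega^{1/2}\mathcal A_j^\top\mathbf P\mathcal A_j\boldsymbol\Omega^{1/2}$, which has the same eigenvalues as $\mathbf P\mathbf V_j$. ∎

We use the following result of Liu and Ji (2017); for equal weights it is in Piterbarg (1996). Let $X_1,\ldots,X_d$ be independent copies of a continuous, centred, stationary Gaussian process with unit variance. Suppose its correlation is $1-C|s|+o(|s|)$ at zero and has modulus below one elsewhere. If $1=b_1=\dots=b_p>b_{p+1}\ge\dots\ge b_d\ge0$, then for each fixed $h>0$, as $u\to\infty$,
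$$\mathsf P\Big(\sup_{[0,h]}\sum_ib_iX_i^2>u\Big)\sim\frac{2Ch}{\Gamma(p/2)}\prod_{i>p}(1-b_i)^{-1/2}\,(u/2)^{p/2}e^{-u/2}.$$

The correlation of $Z$ is $1-3|s|/2$ for $|s|\le1$, is $|s|/2-1$ for $1\le|s|\le2$, and vanishes beyond 2. Let $Q=\sum_i\ell_iZ_i^2$ have fixed nonnegative weights in decreasing order, the largest being $\ell_1>0$ with multiplicity $p$. Then
$$\mathsf P\Big(\sup_{[0,h]}Q>u\Big)\sim h\psi(u),\qquad \psi(u)=\frac3{\Gamma(p/2)}\prod_{i>p}\Big(1-\frac{\ell_i}{\ell_1}\Big)^{-1/2}\Big(\frac u{2\ell_1}\Big)^{p/2}e^{-u/(2\ell_1)}.\tag{A.7}$$
Note that $\psi(u+o(1))\sim\psi(u)$.

**Lemma A.4.** *Let $I_i$ indicate that $Q$ exceeds $u$ somewhere in $[(i-1)\eta,i\eta)$, and let $u,n\to\infty$. Then $\mathsf EI_i\sim\eta\psi(u)$, and $\mathsf E(I_iI_{i+l})=o(\psi(u))$ for fixed $l\ge1$. If $n\psi(u)\to\infty$, then $\sum_{i\le n}I_i=(1+o_P(1))n\eta\psi(u)$. If $n\eta\psi(u)$ converges, the sum is asymptotically Poisson with the limiting mean.*

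*Proof.* The first claim is (A.7). For the second, note that
$$I_iI_{i+l}\le\sum_{h=0}^lI_{i+h}-\max_{0\le h\le l}I_{i+h}.$$
By (A.7), both terms on the right have expectation asymptotic to $(l+1)\eta\psi(u)$.

The sequence $I_i$ is stationary, and its parts at least $l_0=\lceil2/\eta\rceil+1$ apart are independent. The variance of the sum is thus $O(n\psi(u))$, which gives the law of large numbers. By Theorem 1 of Arratia et al. (1989), its total variation distance from the Poisson law with the same mean is $O(n\psi^2(u))+o(n\psi(u))$. ∎

### A.2 Proof of Proposition 1

Choose a basis $\mathbf c_1,\ldots,\mathbf c_d$ that is orthonormal for $\bar{\mathbf V}_\circ$ and orthogonal for $\mathbf B_\circ$, and put $b_i=\mathbf c_i^\top\mathbf B_\circ\mathbf c_i$. Then
$$\mathbf W_T=\sum_i\frac{\mathbf c_i^{\otimes2}}{1+(m+1)b_i},\qquad \mathbf W=\sum_{i:b_i=0}\mathbf c_i^{\otimes2}.$$
Every $\boldsymbol\mu_j$ is orthogonal to $\ker\mathbf B_\circ$. Together with (A.5), this proves (a). It also shows that $\mathbf W_T\boldsymbol\delta_j=O(1/m)$ and
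$$m\boldsymbol\delta_j^\top\mathbf W_T\boldsymbol\delta_j\to\sum_{i:b_i>0}\frac{(\mathbf c_i^\top\boldsymbol\delta_j)^2}{b_i}=\sup_{\mathbf c}\,(2\mathbf c^\top\boldsymbol\delta_j-\mathbf c^\top\mathbf B_\circ\mathbf c)=\kappa_j>0 .$$
By (A.3) and (A.5),
$$\widehat{\mathbf W}\widetilde{\boldsymbol\delta}_j=O_P(1/m),\qquad m\widetilde{\boldsymbol\delta}_j^\top\widehat{\mathbf W}\widetilde{\boldsymbol\delta}_j=\kappa_j+o_P(1).\tag{A.8}$$

Lemma A.3 gives $\max_{|k-k_j|\le2\gamma}\|\boldsymbol\Xi(k)\|=O_P(1)$. The expansion in (b) now follows from (A.6), (A.8) and $m=o(\gamma)$.

The smallest maximiser $\widehat k_j$ over $|k-k_j|\le2\gamma$ is therefore $k_j+o_P(\gamma)$. With probability tending to one it is an estimator, since $D_T=o(\sqrt{\gamma/m})$. Any other $k$ with $|k-k_j|\le\eta\gamma/2$ then lies within $\eta\gamma$ of $\widehat k_j$ and is not an estimator. If $\eta\gamma/2<|k-k_j|<\gamma$, the expansion shows that moving $\lfloor\eta\gamma/2\rfloor$ steps towards $k_j$ increases $\mathcal T$. This proves (b).

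For (c), let $\mathbf K$ have columns $\sqrt{\pi_i}\boldsymbol\mu_i$, $0\le i\le R$. Then $\mathbf B=\mathbf K\mathbf K^\top$ and $\boldsymbol\delta_j=\mathbf K\mathbf a$, where $a_j=\pi_j^{-1/2}$, $a_{j-1}=-\pi_{j-1}^{-1/2}$ and the other entries vanish. So $\kappa_j$ is the squared length of the projection of $\mathbf a$ on $(\ker\mathbf K)^\perp$. If the jumps are linearly independent, $\ker\mathbf K$ is spanned by $(\sqrt{\pi_i})_i$, which is orthogonal to $\mathbf a$. ∎

### A.3 Proof of Theorem 2

Apply Lemma A.3 with $\mathbf P=\mathbf W$, and let $Q=\sum_i\lambda_{j,i}Z_i^2$. Choose $\epsilon_T\to0$ so that the approximation error is at most $\epsilon_T$ with probability tending to one, and work on that event. If $\lambda_j=0$, then $F_j=0$.

Otherwise, cut $\mathcal I_j$ into $n\sim x_j/\eta$ half-open blocks of length $\eta\gamma$ and a shorter remainder. Let $I_i^\pm$ indicate that $Q(t/\gamma)$ exceeds $D_T^2\pm\epsilon_T$ in block $i$. The remainder and the two end blocks contain no exceedance with probability tending to one, and we ignore them.

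Two estimators are more than $\eta\gamma$ apart, so a block contains at most one, and only if $I_i^-=1$. Conversely, if $I_i^+=1$ and $I_{i-1}^-=I_{i+1}^-=0$, the smallest maximiser of $\mathcal T$ in block $i$ is an estimator. Hence
$$0\le\sum_iI_i^--F_j\le\sum_i(I_i^--I_i^+)+2\sum_iI_i^-I_{i+1}^- .$$
Since $n\eta\psi(D_T^2\pm\epsilon_T)\sim\mathcal N_j$, Lemma A.4 shows that the right side has expectation $o(\mathcal N_j)$. Both assertions follow from Lemma A.4 applied to $\sum_iI_i^-$, and from the independence in Lemma A.3. ∎

### A.4 Proof of Corollary 3

Identify $\mathbf c\in\mathbb R^d$ with the symmetric matrix $\mathbf C$ for which $\mathbf c^\top\mathsf{Vech}(\mathbf S)=\mathrm{tr}(\mathbf C\mathbf S)$ for all symmetric $\mathbf S$. Since $\boldsymbol\Omega\succ0$ and $\sum_j\pi_j\boldsymbol\Sigma_j=\mathbf I$,
$$\mathbf c^\top\mathbf V_j\mathbf c=0\iff\mathbf A_j^\top\mathbf C\mathbf A_j=\mathbf O,\qquad \mathbf c\in\ker\mathbf B\iff\mathrm{tr}(\mathbf C\boldsymbol\Sigma_j)\text{ does not depend on }j.\tag{A.9}$$
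For MOSUM-full, the nonzero $\lambda_{j,i}$ are the nonzero eigenvalues of the form $\mathbf V_j$ relative to $\bar{\mathbf V}$ on $\ker\mathbf B$. For a nominal threshold and $\lambda_j>0$, formula (2) gives, for some $C_j\in(0,\infty)$,
$$\mathcal N_j\sim C_j\,x^{1-1/\lambda_j}(\log x)^{(p_j-d/\lambda_j)/2}.\tag{A.10}$$

*(a)* We have $\mathbf c^\top\mathbf V_1\mathbf c\le\mathbf c^\top\bar{\mathbf V}\mathbf c/(1-\tau)$, with equality exactly when $\mathbf A_0^\top\mathbf C\mathbf A_0=\mathbf O$. These $\mathbf C$ form a space of dimension $d-d_0\ge2$. Within it, $\ker\mathbf B$ is defined by $\mathrm{tr}(\mathbf C\boldsymbol\Sigma_1)=0$. This constraint is nontrivial, as $\mathbf C=\mathbf u\mathbf u^\top$ with $\mathbf u\neq\mathbf 0$ and $\mathbf A_0^\top\mathbf u=\mathbf 0$ shows. Thus $\lambda_1=1/(1-\tau)$ and $p_1=d-d_0-1$. Now use (A.10) and Theorem 2.

*(b)* If the forms agree, then either $\ker\mathbf B$ is trivial, or $\lambda_j=1$ and $p_j=\dim\ker\mathbf B<d$ for all $j$. In both cases every $\mathcal N_j\to0$. Otherwise some $\mathbf c\in\ker\mathbf B$ and some $j$ satisfy $\mathbf c^\top\mathbf V_j\mathbf c>\mathbf c^\top\bar{\mathbf V}\mathbf c$. Then $\lambda_j>1$ and $\mathcal N_j\to\infty$.

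*(c)* By Isserlis' formula, $\mathbf c^\top\mathbf V_j\mathbf c=2(\sum_{h\in\mathbb Z}\varrho_h^2)\,\mathrm{tr}\{(\mathbf C\boldsymbol\Sigma_j)^2\}$. If $r=1$, the kernel is trivial.

Let $r\ge2$. Agreement of the forms is invariant under congruence, so we may take $\boldsymbol\Sigma_0=\mathrm{diag}(s_i)$ and $\boldsymbol\Sigma_1=\mathrm{diag}(t_i)$. All matrices with zero diagonal lie in the kernel, so agreement forces $s_is_l=t_it_l$ for $i\ne l$. These products are positive because $\bar{\mathbf V}\succ0$. If $r\ge3$, they determine the $s_i$, so $\boldsymbol\Sigma_0=\boldsymbol\Sigma_1$, a contradiction. If $r=2$, they say that the determinants are equal.

Conversely, for equal determinants we may rescale to $\boldsymbol\Sigma_0=\mathbf I$ and $\boldsymbol\Sigma_1=\mathrm{diag}(t,1/t)$ with $t\ne1$. The kernel is $\{C_{22}=tC_{11}\}$. On it, both traces equal $(1+t^2)C_{11}^2+2C_{12}^2$.

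*(d)* Here $\mathbf B=\mathbf O$, and $\lambda_0$ is the largest eigenvalue of the correlation matrix of $\mathbf V_0$. It exceeds one unless $\mathbf V_0$ is diagonal. For Gaussian factors, the long-run covariance of $g_{i,t}^2$ and $g_{l,t}^2$ is $2\sum_h\mathsf{Cov}(g_{i,0},g_{l,h})^2$, so diagonality forces independence. The converse follows from Isserlis' formula. ∎

### A.5 Proof of Theorem 4 and Remark 2

*(a)* By (A.5), Lemma A.3 applies with $\mathbf P=\mathbf W_T$. Use the blocks of Section A.3 with $\epsilon_T=1$. The weights of $Q$ now depend on $T$, but
$$\lambda_{j,T}Z_1^2\le Q\le\lambda_{j,T}\sum_{i\le d}Z_i^2 .$$
Applying (A.7) to both bounds gives $\mathsf EI_i^\pm=\exp\{-(1+o(1))D_T^2/(2\lambda_{j,T})\}$. Since $F_j\le\sum_iI_i^-$, Markov's inequality proves the claim for $\beta>1$ and the upper bound for $\beta<1$.

For the lower bound, consider the events $\{I_i^+=1,\ I_{i-l_0}^-=I_{i+l_0}^-=0\}$ as $i$ runs over the multiples of $3l_0$. There are at least $cx_j$ of them. They are independent, and each has probability $x_j^{-\beta+o(1)}$. On such an event, the smallest maximiser of $\mathcal T$ over blocks $i-l_0,\ldots,i+l_0$ exceeds $D_T$ and avoids the two outer blocks, so it is an estimator. Different events give different estimators, and Chebyshev's inequality completes the proof.

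*(b)* We have $\lambda_{j,T}=\max_{\mathbf c\ne\mathbf 0}\mathbf c^\top\mathbf V_j\mathbf c/\mathbf c^\top\mathbf W_T^{-1}\mathbf c\le1/\pi_j$. Let $\mathbf u$ define a private factor. As $\mathrm{rank}(\mathbf A_j)\ge2$, there is $\mathbf w$ with $\mathbf A_j^\top\mathbf w\ne\mathbf 0$ and $\mathbf w^\top\boldsymbol\Sigma_j\mathbf u=0$. Put $\mathbf C=\mathbf u\mathbf w^\top+\mathbf w\mathbf u^\top$. By (A.9), $\mathbf B\mathbf c=\mathbf 0$ and $\mathbf c^\top\bar{\mathbf V}\mathbf c=\pi_j\mathbf c^\top\mathbf V_j\mathbf c>0$, which gives equality.

*Remark 2.* With the same $\mathbf c$, the Cauchy–Schwarz inequality gives $\mathcal T^2(k)\ge(\mathbf c^\top\mathbf M(k))^2/\mathbf c^\top\widehat{\mathbf V}\mathbf c$. Lemmas A.2 and A.3 do not use Assumption 5. They show that the right side is $Z_1^2(k/\gamma)/\pi_j+\tilde o(1)$ on $\mathcal I_j$. Now apply Lemma A.4. ∎

### A.6 Proof of Theorem 5

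Put $\mathbf n_T=\sqrt2\,\boldsymbol\Xi(k_j)=O_P(1)$ and $\mathbf S(u)=\sqrt{2\gamma}\{\boldsymbol\Xi(k_j+u)-\boldsymbol\Xi(k_j)\}$. For $u>0$,
$$\mathbf S(u)=\sum_{i=1}^u(\mathbf z_{k_j+\gamma+i}-2\mathbf z_{k_j+i}+\mathbf z_{k_j-\gamma+i}).$$
For $u<0$, it is minus the same sum taken over $u<i\le0$.

By (A.1) and Theorem 1 of Móricz (1976), the maximal partial sum of $\boldsymbol\xi_t$ over an interval of length $n$ has fourth moment $O(n^2)$. Sum this bound over dyadic ranges, and use Lemma A.1 for $\boldsymbol\rho_t$. Uniformly in $1\le n\le\gamma$, we obtain
$$\max_{|u|\le n}\|\mathbf S(u)\|=O_P(\sqrt n),\qquad \max_{n\le|u|\le\gamma}\frac{\|\mathbf S(u)\|}{|u|}=O_P(n^{-1/2}).\tag{A.11}$$
For $|u|\le\gamma$, (A.6) gives the identity
$$\begin{aligned}\mathcal T^2(k_j+u)-\mathcal T^2(k_j)={}&-|u|\Big(1-\frac{|u|}{2\gamma}\Big)\widetilde{\boldsymbol\delta}_j^\top\widehat{\mathbf W}\widetilde{\boldsymbol\delta}_j+\Big(1-\frac{|u|}\gamma\Big)\widetilde{\boldsymbol\delta}_j^\top\widehat{\mathbf W}\mathbf S(u)\\&-\frac{|u|}{\sqrt\gamma}\widetilde{\boldsymbol\delta}_j^\top\widehat{\mathbf W}\mathbf n_T+\frac1{\sqrt\gamma}\Big(\mathbf n_T+\frac{\mathbf S(u)}{2\sqrt\gamma}\Big)^\top\widehat{\mathbf W}\mathbf S(u).\end{aligned}\tag{A.12}$$

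*(a)* At $\widehat u=\widehat k_j-k_j$, the left side is nonnegative. Multiplying by $m$ and using (A.8) and (A.11), we get
$$(\kappa_j/2+o_P(1))|\widehat u|\le O_P(1)\,(1+m\|\widehat{\mathbf W}\|/\sqrt\gamma)\,\|\mathbf S(\widehat u)\|.$$
Let $a_T=1+m/\sqrt\gamma$. The event $|\widehat u|\ge La_T^2$ then implies $1\le O_P(L^{-1/2})$ by (A.11), so its probability is small for large $L$. If $\mathbf W=\mathbf O$, then $\|\widehat{\mathbf W}\|=O_P(1/m)$ by (A.5), and we may take $a_T=1$.

*(b)* Let $n=m^2/\gamma\to\infty$, and note that $n=o(m)$ and $m=o(\gamma)$. Set $u=\lfloor sn\rfloor$ in (A.12) and multiply by $\gamma/m$. The second and third terms become $O_P(n^{-1/2})$ and $O_P(\gamma^{-1/2})$. Uniformly over bounded $s$, the result is
$$-\kappa_j|s|+\mathbf n_T^\top\mathbf W\,n^{-1/2}\mathbf S(\lfloor sn\rfloor)+o_P(1).$$

To find the joint limit, drop the $\boldsymbol\rho_t$. Delete from $\mathbf n_T$ the terms within $2m$ of $k_j-\gamma$, $k_j$ and $k_j+\gamma$, and replace $\boldsymbol\phi_t$ by $\boldsymbol\phi_t^{(m)}$. These changes are $o_P(1)$ by Lemma A.1, (A.1) and (A.2), since $m=o(\gamma)$ and $\sqrt\gamma\,m^{-a}\to0$. The two halves of $\mathbf n_T$ and the three sums in $\mathbf S$ are now independent.

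Each obeys the functional central limit theorem, by stationarity of $\boldsymbol\phi_t$ and Assumption 1 (iii). So $\mathbf n_T$ converges to $\mathbf n$, and $n^{-1/2}\mathbf S(\lfloor sn\rfloor)$ converges to an independent two-sided Brownian motion. Its covariance per unit time is $\mathbf V_j+4\mathbf V_j+\mathbf V_{j-1}$ on the right and $\mathbf V_j+4\mathbf V_{j-1}+\mathbf V_{j-1}$ on the left.

Given $\mathbf n$, the limiting criterion is a Brownian motion with negative drift on each side, so it has a unique maximiser. Part (a) supplies tightness, and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives the limit law.

Finally, put $\mathbf U=\mathbf V_{j-1}+\mathbf V_j$. Then $\sigma_\pm^2\ge\|\mathbf U^{1/2}\mathbf W\mathbf n\|^2$, which is almost surely positive if $\mathbf W\mathbf U\neq\mathbf O$. The maximiser is then almost surely nonzero. For MOSUM-full with $R=1$, we have $\mathbf U\succ0$ and $\mathrm{rank}(\mathbf W)=d-1$, which is positive if $r\ge2$. ∎

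### A.7 Proof of Proposition 6

Every positive semidefinite $d\times d$ matrix satisfies $\mathbf A\preceq d\mathbf A_\circ$. Hence $\boldsymbol\delta_l^{\otimes2}\preceq c\mathbf B_\circ\preceq(c/m)\mathbf W_T^{-1}$ and $\mathbf V_i\preceq c\mathbf W_T^{-1}$ for all $i$.

The first bound, with (A.3) and (A.5), gives $\widetilde{\boldsymbol\delta}_l^\top\widehat{\mathbf W}\widetilde{\boldsymbol\delta}_l=O_P(1/m)$. The second, with Lemma A.3, gives $\max_{|k-k_j|\le\gamma}\|\widehat{\mathbf W}^{1/2}\boldsymbol\Xi(k)\|=O_P(1)$. By linearity, $\widetilde{\boldsymbol\delta}_j=s_T\widetilde{\boldsymbol\delta}_l$. So (A.6) yields
$$\max_{|k-k_j|\le\gamma}\mathcal T(k)=O_P\big(1+|s_T|\sqrt{\gamma/m}\big)=o_P(D_T).\qquad∎$$

### A.8 Proof of Theorem 7

Let $\psi_p$ be the function in (A.7) for $\sum_{i\le p}Z_i^2$. By Lemma A.4 and the definition of $q_p$, we have $x\psi_p(q_p)\to-\log(1-\alpha)$. In particular, $q_p\sim2\log x$. Also, $q_p$ increases with $p$.

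*(a)* Let $v_1\ge\dots\ge v_d$ be the eigenvalues of $\mathbf V_j$. Since $\theta^{-1}$ is a power of $\log T$, Lemmas A.2 (b) and A.3 give, uniformly on $\mathcal I_j$,
$$\mathbf M(k)^\top(\widehat{\mathbf V}_k+\theta\mathbf I)^{-1}\mathbf M(k)=\sum_i\frac{v_i}{v_i+\theta}Z_i^2(k/\gamma)+\tilde o(1).$$
Let $d_j=\max(1,\#\{i:v_i>2\theta^2\})$. By Weyl's inequality, $\widehat d_k\ge d_j$ throughout $\mathcal I_j$ with probability tending to one. The terms with $i>d_j$ have weights at most $2\theta$, so they total $O_P(\theta\log T)=o_P(1)$.

An exceedance in $\mathcal I_j$ therefore forces $\sum_{i\le d_j}Z_i^2$ above $q_{d_j}-o(1)$ on an interval of length at most $x_j+1$. By Lemma A.4 and independence across regimes, the probability of no exceedance is at least
$$\prod_j\exp\{-x_j\psi_{d_j}(q_{d_j})\}-o(1)=\prod_j(1-\alpha)^{\pi_j}-o(1)=1-\alpha-o(1).$$
In a fixed design, $\widehat d_k=d_j=\mathrm{rank}(\mathbf V_j)$ with probability tending to one, and the first $d_j$ weights are $1-O(\theta)$. The statistic then equals $\sum_{i\le d_j}Z_i^2+o_P(1)$ uniformly, so the limit is exactly $1-\alpha$.

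*(b)* Let $\mathbf P=\{(\mathbf V_{j-1}+\mathbf V_j)/2+\theta\mathbf I\}^{-1}$ and $\|\mathbf a\|_{\mathbf P}^2=\mathbf a^\top\mathbf P\mathbf a$. Both $\|\mathbf P\|$ and $\|\mathbf P^{-1}\|$ are at most $T^{o(1)}$. The vector $\boldsymbol\Xi^*(k_j)$ has covariance $(\mathbf V_{j-1}+\mathbf V_j)/2$, so $\|\boldsymbol\Xi(k_j)\|_{\mathbf P}=O_P(1)$. By Lemma A.2 (b), (A.3) and (A.6), the square root of the statistic at $k_j$ is at least
$$(1+o_P(1))\sqrt{\gamma/2}\,\|\boldsymbol\delta_j\|_{\mathbf P}-O_P(1).$$
Under (3), this exceeds $\sqrt{q_d}$ with probability tending to one.

*(c)* Suppose that $\mathcal E$ avoids every $\mathcal I_j$ and contains every $k_j$. By (a) and (b), this has probability at least $1-\alpha-o(1)$. There are then exactly $R$ components. The $j$th contains $k_j$ and lies within distance $2\gamma$ of it.

By passing to subsequences, we may assume that $\gamma\|\boldsymbol\delta_j\|^2$ is bounded or diverges. In the first case, the claimed bound is immediate. In the second, (A.6) shows that the maximiser $k_j+\widehat u$ has $|\widehat u|\le\gamma$, except on an event of vanishing probability. Identity (A.12), with $\mathbf I$ in place of $\widehat{\mathbf W}$, then gives
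$$(1/2+o_P(1))\|\boldsymbol\delta_j\|^2|\widehat u|\le O_P(\|\boldsymbol\delta_j\|)\,\|\mathbf S(\widehat u)\|.$$
The $\mathbf A_j$ are bounded, so (A.11) holds. As in the proof of Theorem 5 (a), we conclude that $\|\boldsymbol\delta_j\|^2|\widehat u|=O_P(1)$. ∎
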